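# An All-or-Nothing Threshold for Estimating Birthrates of Spatio-temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a self-exciting network, each event is either spontaneous or triggered by an earlier one. We determine, up to a factor $K^{o(1)}$, how many days $N$ a network of $K$ locations must be observed before the two kinds can be separated. The model is the linear Bernoulli point process used for solar ramping events, with fixed memory and unrestricted interactions. If $N\ge CK\log K$, the minimax error of the network-wide birthrate is of exact order $N^{-1/2}$. If $N\le K^{1-\eta}$ for any fixed $\eta>0$, no estimator has asymptotically smaller worst-case error than a constant guess. In that regime one cannot tell whether 1% or 99% of the events are triggered, even though every location is observed, the graph is known, and all interactions are excitatory. The proof builds weakly coupled cascades in which all correlation statistics up to a prescribed order cancel.

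**Keywords:** spatio-temporal point process, birthrate, branching ratio, minimax lower bound, phase transition.

## 1. Introduction

Zhang et al. (2021) describe solar ramping events with the point process of Juditsky et al. (2020). The probability of an event is a *birthrate* plus a sum of *interactions* with recent events at all locations. Much of the model's appeal lies in this split. The birthrate is the activity that would remain if nothing propagated, and Zhang et al. compare it between Atlanta and California. The same split, summarized by the share of triggered events, is a central object in applications of Hawkes processes (Filimonov and Sornette, 2012; Hardiman and Bouchaud, 2014).

Adding locations to such a study is much easier than adding years. It is therefore natural to ask whether many locations can make up for a short record. There are three reasons to expect so: (i) a regional birthrate is one number, while the data contain $KN$ observations; (ii) the model bounds the $\ell_1$ norm of the interactions entering each location, which often makes $\log K$ samples sufficient; (iii) for homogeneous random networks, little more than $\sqrt K$ days are known to suffice.

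This paper shows that the answer is no, and locates the point at which pooling begins to work. First, for $N\ge CK\log K$ we give a polynomial-time estimator of the average birthrate over any region $S$. Its error is of order $\sqrt{K/(|S|N)}$, which is optimal. It needs no sparsity, decay or stationary start. Second, and mainly, we prove that for $N\le K^{1-\eta}$ the data are worthless in the minimax sense, for every region. For the whole network, the error thus falls from its largest possible value to the parametric rate as $\log N/\log K$ crosses one.

Section 2 gives the model and the estimator. Section 3 states the results. Section 4 constructs the indistinguishable networks, and Section 5 concludes. Appendices A and B contain the remaining proofs.

### 1.1 Motivation with an example

Suppose that the memory is one day and that every location has the same total outgoing influence $a$. The daily event count $Y_t$ then satisfies
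$$\mathbb E[Y_t\mid\text{past}]=\sum_k\beta_k+aY_{t-1},$$
where $\beta_k$ are the birthrates. The total birthrate is the intercept of a scalar autoregression, however large $K$ is.

For a general network this regression is confounded. One group of locations may predict another because it triggers it, or because both respond to a third group. Since the third group is also observed, one may hope to correct for it. Estimating its whole effect needs many days, but a scalar correction can often be estimated from far fewer, using products of empirical covariances. Our lower bound shows that the corrections themselves need correcting, to any depth.

### 1.2 Related work

The guarantees of Juditsky et al. (2020) and Zhang et al. (2021) involve condition numbers of an empirical Gram matrix. That matrix is singular when $N\le Kd$, where $d$ is the memory. The example above shows that singularity alone does not prevent estimation of a pooled birthrate. High-dimensional theory for such processes has mostly concerned sparse interactions and graph recovery (Hall, Raskutti and Willett, 2019; Linkerhägner et al., 2026). Herrera-Marín (2026) studies minimax inference for branching ratios when the difficulty comes from long memory.

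The closest positive results are those of Delattre and Fournier (2016) for Hawkes processes and of Chevallier, Löcherbach and Ost (2024) for binary chains. They estimate global parameters, including the spontaneous rate, from records little longer than $\sqrt K$. Their interactions follow an Erdős–Rényi graph. Theorem 3.2 shows that no such result, with any exponent below one, holds for arbitrary networks.

The closest lower bound is that of Verzelen and Gassiat (2018). In Gaussian regression with unknown design covariance, they show by moment matching that the explained variance cannot be estimated consistently when the dimension exceeds the sample size by a polynomial factor. Kong and Valiant (2018) show what covariance moments can achieve with sublinear samples. We share the idea of cancelling such moments. Here, however, the design covariance cannot be chosen freely: it must be generated by observed locations with conditionally independent noise (Remark 2).

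Our networks have low-rank connectivity, a form familiar in neuroscience (Mastrogiuseppe and Ostojic, 2018). Our estimator uses predictable weights in the manner of Deshpande et al. (2018); see also Deshpande, Javanmard and Mehrabi (2019). The weights come from a Kaczmarz iteration (Strohmer and Vershynin, 2009), and we use a small-ball argument as in Simchowitz et al. (2018).

## 2. Model and Estimation

We observe $\omega_t\in\{0,1\}^K$ for $-d<t\le N$. Let $\mathcal F_t$ be the history up to day $t$. Given $\mathcal F_{t-1}$, the coordinates of $\omega_t$ are independent, and
$$\mathbb P[\omega_{tk}=1\mid\mathcal F_{t-1}]=\beta_k+\sum_{s=1}^d\sum_{l=1}^K\beta^s_{kl}\,\omega_{(t-s)l}.\tag{1}$$
Fix $d\ge1$ and $\rho\in(0,1/2)$. Let $\mathcal X_\rho$ be the set of parameters for which (1) lies in $[\rho,1-\rho]$ for every history. This is the single-state, $\rho$-strengthened model of Zhang et al. (2021). The constraint implies
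$$\beta_k\in[\rho,1-\rho],\qquad \sum_{s,l}|\beta^s_{kl}|\le1-2\rho,$$
and the process has a unique stationary law.

For a nonempty region $S\subseteq\{1,\dots,K\}$, define the regional birthrate and its minimax risk by
$$b_S=\frac1{|S|}\sum_{k\in S}\beta_k,\qquad 
\mathcal R_S(K,N)=\inf_{\hat b}\ \sup_{\boldsymbol\beta\in\mathcal X_\rho}\big(\mathbb E(\hat b-b_S)^2\big)^{1/2}.$$
The expectation is under the stationary law. The constant guess $\hat b=1/2$ gives $\mathcal R_S\le 1/2-\rho$.

A network is *excitatory* if all $\beta^s_{kl}\ge0$. Each event can then be attributed to one of the terms in (1), in proportion to their sizes. The long-run share of triggered events is $\alpha=1-b/\mu$. Here $b=b_{\{1,\dots,K\}}$, and $\mu$ is the stationary event probability averaged over locations.

### 2.1 Birthrate estimation

Put $z_t=(\sqrt K,\omega_{t-1},\dots,\omega_{t-d})$ and $a=(\sqrt K,0,\dots,0)$. Then (1) reads $\omega_t=\Theta z_t+\varepsilon_t$, where $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\Theta a$ is the vector of birthrates. We look for predictable weights under which the observed histories combine to the empty history $a$.

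For a vector with blocks $z=(z^0,z^1,\dots,z^d)$, define a unit triangular matrix $T$ by
$$(Tz)^0=z^0,\qquad (Tz)^s=z^s-\sum_{u=1}^{d-s}\beta^uz^{s+u}\quad(1\le s\le d).$$

*Preconditioning.* Let $\hat\Theta$ be an unconstrained least-squares estimate from the days $d<t\le N_1=\lfloor N/2\rfloor$. Form $\hat T$ from it in the same way.

*Weights.* Let $n=\lfloor N/(4d+4)\rfloor$, $t_i=N_1+(d+1)i$, $\lambda=12Kd$ and $r_0=0$. For $1\le i\le2n$, set
$$\tilde r_i=r_{i-1}+\frac an\mathbf 1\{i\le n\},\qquad w_i=\frac{\langle\tilde r_i,\hat Tz_{t_i}\rangle}{\lambda},\qquad r_i=\tilde r_i-w_i\hat Tz_{t_i}.\tag{2}$$

*Estimate.* Let $\hat b_S$ be $|S|^{-1}\sum_{k\in S}\sum_{i\le 2n}w_i\,\omega_{t_ik}$, clipped to $[0,1]$.

**Remark 1 (Computational complexity).** The same weights serve all regions. For $N\ge K$ and fixed $d$, they take $O(NK^2)$ arithmetic operations.

## 3. Theory

We first state the result for long records. Its proof is in Appendix A.

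**Theorem 3.1 (Long records).** *There are positive constants $C_0,c,C$, depending only on $d$ and $\rho$, such that for all $K\ge2$, $N\ge C_0K\log K$ and nonempty $S$,*
$$c\sqrt{\frac K{|S|N}}\ \le\ \mathcal R_S(K,N)\ \le\ C\sqrt{\frac K{|S|N}}.$$
*The estimator $\hat b_S$ attains the upper bound from every initial history.*

For $|S|=K$ this rate does not involve $K$, so the condition on $N$ might look like an artifact of the method. Our main result shows that it is essentially necessary.

**Theorem 3.2 (Short records).** *Fix $\eta\in(0,1)$. The following hold as $K\to\infty$, uniformly over $N\le K^{1-\eta}$ and nonempty $S$.*

*(i) $\mathcal R_S(K,N)\to1/2-\rho$.*

*(ii) There are two priors on excitatory networks in $\mathcal X_\rho$ whose induced laws of the stationary record are at total variation distance $o(1)$. Under the first, $b_S=1/2+o(1)$ surely. Under the second, $b_S=\rho+o(1)$ surely. Under both, every location has event probability $1/2$, and the interactions are supported on the same fixed acyclic graph.*

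**Corollary 3.3 (Share of triggered events).** *Consider excitatory networks in $\mathcal X_\rho$. If $N\ge C_0K\log K$, then $\alpha$ can be estimated with root mean squared error $O(N^{-1/2})$. If $N\le K^{1-\eta}$ and $\rho<0.005$, then for every test of $\alpha\le0.01$ against $\alpha\ge0.99$, the two worst-case error probabilities sum to at least $1-o(1)$.*

**Remark 2 (Why long cascades appear).** Consider a linear autoregression with nilpotent matrix $B$, identity noise covariance and autocovariances $\Sigma_h$. Then $B^h=\Sigma_h-B^{h+1}\Sigma_1^\top$, and hence
$$B=\sum_{h\ge1}(-1)^{h-1}\Sigma_h(\Sigma_1^\top)^{h-1}.$$
If cascades are short, the interactions are a low-degree polynomial in observable covariances. A single layer of confounders therefore cannot hide them from all low-degree statistics. We use cascades of depth about $1/\eta$.

## 4. Indistinguishable Networks

Fix $\eta$, and let $D=\lceil1/\eta\rceil$ and $n=\lfloor K^{1-\eta}\rfloor+d+D+1$. Throughout, $K$ is large. We use only lag-one interactions and write $\sigma=2\omega-1$. If $\mathbb E[\sigma_t\mid\mathcal F_{t-1}]=J\sigma_{t-1}$, then (1) holds with
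$$\beta^1=J,\qquad\beta_k=\tfrac12\Big(1-\sum_lJ_{kl}\Big).\tag{3}$$
These parameters lie in $\mathcal X_\rho$ when every row of $J$ has $\ell_1$ norm at most $1-2\rho$.

### 4.1 A cascade with cancelling correlations

A *path* is a sequence of heights in $\{0,\dots,D\}$ that starts at $0$ and makes at most $2D^2$ steps, each equal to $\pm1$. The paths form a tree $\mathcal T$, in which a path is joined to the one obtained by deleting its last step. The root $e$ is the path with no steps. The *height* of a vertex is its last entry. We identify vertices with the standard basis of $\mathbb R^{\mathcal T}$.

Let $B_{\mathcal T}$ send each vertex to the sum of its neighbours of lower height. Let $\Pi_j$ project onto the vertices of height $j$. Put
$$\Sigma_{\mathcal T}=(I-B_{\mathcal T})^{-1}(I-B_{\mathcal T})^{-\top}.$$
This is the covariance of a cascade in which each vertex equals the sum of its higher neighbours plus independent unit noise. For $k\ge1$, let $\mathcal N_k$ be the space of $x\in\mathbb R^{\mathcal T}$ such that
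$$e^\top\Sigma_{\mathcal T}\Pi_{j_1}\Sigma_{\mathcal T}\cdots\Pi_{j_{i-1}}\Sigma_{\mathcal T}\,x=0\quad\text{for all }1\le i\le k\text{ and all }j_1,\dots,j_{i-1}.$$
Set $\mathcal N_0=\mathcal N_{-1}=\mathbb R^{\mathcal T}$.

**Lemma 4.1.** *There is $f\in\mathcal N_D$ with $\Pi_0f=f$ and $\langle f,e\rangle=1$.*

Thus $f$ puts weight one on the root, but no chain of at most $D$ covariances connects it to the root. The proof is in Appendix B.1.

### 4.2 The core network

We now embed this cascade along random directions of a weakly coupled network. Let $\ell=(\log K)^8$ and $\gamma=(\log K)^3$. The *core* consists of disjoint groups of locations $A,A',L_0,\dots,L_D$, with sizes
$$m_A=\lfloor K/\ell\rfloor,\qquad m_{A'}=\lfloor K/\ell^2\rfloor,\qquad m_j=\lfloor K/\ell^{j+3}\rfloor.$$
It has $K_0=o(K)$ locations. The parent of $L_j$ is $L_{j+1}$ for $j<D$. The parent of $A$ and of $A'$ is $L_1$.

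Let $\mathcal V$ be a Euclidean space whose orthonormal basis consists of the non-root vertices of $\mathcal T$ and one vector $s_g$ for each group $g$. Identify the root with $e=(s_A-s_{A'})/\sqrt2$. Then
$$\mathcal V=\mathbb R^{\mathcal T}\oplus\operatorname{span}(s_A+s_{A'},s_0,\dots,s_D)\tag{4}$$
is an orthogonal decomposition. Define $B$ to be $B_{\mathcal T}$ on the first summand. On the second, put
$$Bs_j=\gamma s_{j-1}\ \ (j\ge2),\qquad Bs_1=\gamma(s_0+s_A+s_{A'}),\qquad Bs_0=B(s_A+s_{A'})=0.$$

Let $P_j$ project onto the *non-root* vertices of height $j$. For $i\in L_j$, draw independent standard Gaussian vectors $u_i$ in the range of $P_j$. Put $u_i=0$ for $i\in A\cup A'$. Let $U$ be the matrix whose row for a location $i$ in group $g$ is
$$U_i=(s_g+u_i)/\sqrt{m_g}.$$
The core interactions are $J=UBU^\top$. We condition the prior on $\max_i\|u_i\|\le\log K$, an event of probability $1-o(1)$.

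For $i\in g$, the entry $J_{ii'}$ vanishes unless $i'$ lies in the parent $g'$ of $g$. In that case
$$J_{ii'}=\frac{\gamma+(s_g+u_i)^\top Bu_{i'}}{\sqrt{m_gm_{g'}}}\in\Big[0,\frac{2\gamma}{\sqrt{m_gm_{g'}}}\Big],$$
because the second term in the numerator is $O(\log^2K)$. The core is therefore excitatory, with row sums at most $2\gamma\sqrt{m_{g'}/m_g}\le3/\log K$.

*Slice* $t$ consists of the states of $A$ and $A'$ on day $t-1$ and of each $L_j$ on day $t-1-j$. Given $U$, the slices of the stationary process are independent and identically distributed. Each is generated from $L_D$ downwards, location $i$ having conditional mean $(J\sigma)_i$. Let $X\in\{\pm1\}^{n\times K_0}$ hold $n$ slices as rows, and put
$$H=XUf\in\mathbb R^n.$$

**Proposition 4.2 (Sign symmetry).** *With $U$ drawn from the prior, the laws of $(X,H)$ and $(X,-H)$ are at total variation distance $o(1)$.*

The proof is in Appendix B.2.

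### 4.3 Proof of Theorem 3.2

Call the locations outside the core *followers*. Place the core outside $S$ if $|S|\le K/2$, and anywhere otherwise. In both cases, followers make up a fraction $1-o(1)$ of $S$.

Let $\xi=\sqrt{2/m_A}\,Uf$. Its entries are $1/m_A$ on $A$ and $-1/\sqrt{m_Am_{A'}}$ on $A'$. On $L_0$ they are at most $\log^2K/\sqrt{m_Am_0}$ in absolute value, and they vanish elsewhere. Let $\bar\xi$ be the deterministic vector made of these three magnitudes, so that $|\xi|\le\bar\xi$ entrywise. The mass of $\bar\xi$ outside $A$ is
$$\sqrt{m_{A'}/m_A}+\log^2K\sqrt{m_0/m_A}=o(1).$$
Hence $\|\bar\xi\|_1=1+o(1)$ and $\sum_i\xi_i=1+o(1)$.

For $\tau\in\{0,1/2\}$, give every follower the incoming weights
$$J^\pm=\frac{1-2\rho}{\|\bar\xi\|_1}\big(\tau\bar\xi\pm(1-\tau)\xi\big).$$
Each choice of sign defines a prior on $\mathcal X_\rho$. Add the followers' states on day $t$ to slice $t$. The observed record is contained in $N+d+D+1\le n$ slices.

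Given $(U,X)$, the followers are independent. Their means are determined by $X\bar\xi$ and by $\pm X\xi=\pm\sqrt{2/m_A}\,H$. So the two laws of the record arise by applying one Markov kernel to $(X,H)$ and to $(X,-H)$. By Proposition 4.2, they are at total variation distance $o(1)$.

For $\tau=1/2$, both priors are excitatory. By (3), the followers' birthrates are $\rho+o(1)$ and $1/2+o(1)$. Every $\sigma_{tk}$ has mean zero. This proves (ii).

For $\tau=0$, the two values of $b_S$ are $\rho+o(1)$ and $1-\rho+o(1)$. The mean absolute errors of any estimator under the two priors therefore sum to at least $1-2\rho-o(1)$. Together with the constant guess, this proves (i). ∎

## 5. Conclusion and future works

For unrestricted networks with fixed memory, separating spontaneous from triggered events takes $K^{1+o(1)}$ days. Above this threshold, pooling locations gives the full parametric gain. Below it, any reported regional birthrate must rest on structural assumptions beyond the model.

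Several questions remain open. We do not determine the risk between $K^{1-o(1)}$ and $K\log K$. We do not treat memory that grows with $K$, or continuous time. The lower bound is asymptotic and needs very large $K$, so it does not call into question a fit with about ten locations and a year of data.

## Appendix A: Proofs for long records

Unmarked norms are Euclidean or operator norms. Here $c,C>0$ depend only on $d,\rho$ and may change from line to line. We use the notation of Section 2.1.

### A.1 Upper bound in Theorem 3.1

*Step 1: conditional variability.* Let $y_t=Tz_t$ for $t>d$. By (1), block $s\ge1$ of $y_t$ equals $\varepsilon_{t-s}$ plus an $\mathcal F_{t-d-1}$-measurable vector. Its entries lie in $[-2,2]$, so $\|y_t\|^2\le5Kd$.

Let $m$ be the conditional mean of these $d$ blocks. For $g=(g_0,g')$, conditional independence gives
$$\mathbb E[\langle g,y_t\rangle^2\mid\mathcal F_{t-d-1}]\ge(\sqrt Kg_0+\langle g',m\rangle)^2+\rho(1-\rho)\|g'\|^2\ge c\|g\|^2.\tag{5}$$
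The last inequality uses $\|m\|\le2\sqrt{Kd}$.

*Step 2: the preconditioner.* Put $\Phi=\sum y_ty_t^\top$ and $M=\sum\varepsilon_ty_t^\top$, summing over $d<t\le N_1$. Fix a unit vector $g$. By Azuma's inequality, the conditionally centred part of $\langle g,y_t\rangle$ has a bounded fourth moment. With (5), the Paley–Zygmund inequality then gives
$$\mathbb P[\langle g,y_t\rangle^2\ge c\mid\mathcal F_{t-d-1}]\ge c.$$
Apply Azuma's inequality to these events on days spaced $d+1$ apart. For some $c_1>0$, we get $g^\top\Phi g\ge2c_1N$ except with probability $e^{-cN}$.

Let $\delta=1/(2\sqrt d)$ and fix a unit vector $u\in\mathbb R^K$. Hoeffding's lemma gives $\mathbb E\exp(\delta u^\top Mg-\delta^2g^\top\Phi g/8)\le1$. Hence, except with probability $e^{-cN}$,
$$u^\top Mg\le\delta g^\top\Phi g/8+\delta c_1N/4.$$

These expressions are $CKN$-Lipschitz in $(u,g)$. Nets of mesh $c/K$ on the two spheres have $e^{CK\log K}$ points. So if $C_0$ is large, then with probability at least $1-Ce^{-cN}$, all unit $u,g$ satisfy
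$$g^\top\Phi g\ge c_1N,\qquad u^\top Mg\le\delta\,g^\top\Phi g.$$
Taking $g$ parallel to $\Phi^{-1}M^\top u$ shows that $\|M\Phi^{-1}\|\le\delta$. The normal equations give $(\hat\Theta-\Theta)T^{-1}=M\Phi^{-1}$.

Define the shift $S_sz=(0,z^{s+1},\dots,z^d,0,\dots,0)$. It commutes with $T$, and block $s$ of $(\hat T-T)z$ is $-(\hat\Theta-\Theta)S_sz$. Therefore
$$\|\hat TT^{-1}-I\|\le\sqrt d\,\delta=1/2.\tag{6}$$
Since $\hat b_S$ is clipped, failure of (6) adds at most $C/N$ to the mean squared error. From now on we condition on $\mathcal F_{N_1}$ and assume (6).

*Step 3: the weights.* By (6), $\|\hat Tz_t\|^2\le\lambda$, so (2) gives
$$\|r_i\|^2\le\|\tilde r_i\|^2-\lambda w_i^2.\tag{7}$$
The vector $\tilde r_i$ is $\mathcal F_{t_i-d-1}$-measurable. By (5) and (6), $\mathbb E[\lambda w_i^2]\ge(c/K)\,\mathbb E\|\tilde r_i\|^2$. So $e_i=(\mathbb E\|r_i\|^2)^{1/2}$ satisfies
$$e_i\le(1-c/K)\big(e_{i-1}+\mathbf 1\{i\le n\}\sqrt K/n\big).$$
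It follows that $e_i\le CK^{3/2}/n$ for all $i$. For large $C_0$, also
$$e_{2n}^2\le CK^3n^{-2}\exp(-cn/K)\le C/N.$$
Summing (7) gives
$$\lambda\sum_i\mathbb Ew_i^2\le\sum_{i\le n}\Big(\frac{2e_{i-1}\sqrt K}n+\frac K{n^2}\Big)\le\frac{CK^2}n,$$
and so $\sum_i\mathbb Ew_i^2\le CK/N$.

*Step 4: the error.* Since $\hat Ta=a$, (2) gives $\sum_iw_iz_{t_i}=a-\hat T^{-1}r_{2n}$. Let $\theta_S$ be the average over $S$ of the rows of $\Theta$, and let $\bar\varepsilon_t$ be the average over $S$ of the entries of $\varepsilon_t$. Before clipping,
$$\hat b_S-b_S=-\langle\theta_S,\hat T^{-1}r_{2n}\rangle+\sum_iw_i\bar\varepsilon_{t_i}.$$
We have $\|\theta_S\|_1\le2$, $\|T^{-1}\|_{\infty\to\infty}\le d$ and $\|T\hat T^{-1}\|\le2$. The first term is thus at most $4d\|r_{2n}\|$ in size, and its second moment is at most $C/N$. The second term is a martingale, with second moment at most $\sum_i\mathbb Ew_i^2/(4|S|)\le CK/(|S|N)$. ∎

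### A.2 Lower bound in Theorem 3.1

Choose $S'\subseteq S$ of size $\lceil|S|/2\rceil$. In the first network all states are independent fair coins. In the second, each location of $S'$ receives weight $\delta/(K-|S'|)$ from each location outside $S'$, as in (3). The two values of $b_S$ differ by at least $\delta/4$.

A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. So the divergence between the two stationary records is at most
$$(N+d)|S'|\delta^2/(K-|S'|)\le CN|S|\delta^2/K.$$
Take $\delta=c\sqrt{K/(|S|N)}$ with $c$ small. Pinsker's inequality and Le Cam's two-point argument finish the proof. ∎

### A.3 Proof of Corollary 3.3

Let $\boldsymbol\mu$ be the stationary mean vector, and let bars denote averages over $1\le t\le N$. Averaging the model gives, entrywise,
$$\Big(I-\sum_s\beta^s\Big)(\bar\omega-\boldsymbol\mu)=\bar\varepsilon+O(d/N).$$
The rows of the inverse matrix have $\ell_1$ norm at most $1/(2\rho)$. So the overall event frequency $\hat\mu$ has root mean squared error $O(N^{-1/2})$. Since $\mu\ge\rho$, the estimator $1-\hat b/\max(\hat\mu,\rho)$ has the stated rate.

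In Theorem 3.2(ii) with $|S|=K$, the two values of $\alpha$ are $o(1)$ and $1-2\rho+o(1)$. This gives the second claim. ∎

## Appendix B: Proofs for short records

### B.1 Proof of Lemma 4.1

For a path $\pi$, let $v_\pi$ be the vector obtained from $e$ by applying $B_{\mathcal T}^\top$ at each up-step and $B_{\mathcal T}$ at each down-step. Its coordinate at a vertex counts the walks in $\mathcal T$ from the root to that vertex whose heights follow $\pi$. A walk of $k$ steps reaches depth $k$ only along a geodesic. Hence $v_\pi$ equals the vertex $\pi$ plus a combination of shorter vertices.

The vectors $v_\pi$, for paths $\pi$ ending at height $0$, therefore form a basis of the range of $\Pi_0$. We may prescribe the numbers $\varphi(\pi)=\langle f,v_\pi\rangle$ freely.

Let $1\le k\le D$, $j=(j_1,\dots,j_{k-1})$ and $j_0=j_k=0$. For $p=(p_1,\dots,p_k)$ with $\max(j_{i-1},j_i)\le p_i\le D$, let
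$$\pi(j,p):\quad0\nearrow p_1\searrow j_1\nearrow p_2\searrow\cdots\nearrow p_k\searrow0.$$
Ascents and descents may be empty, and there are at most $2D^2$ steps. Since $\Sigma_{\mathcal T}=\sum_{a,b\ge0}B_{\mathcal T}^a(B_{\mathcal T}^\top)^b$,
$$\Pi_0\Sigma_{\mathcal T}\Pi_{j_{k-1}}\cdots\Pi_{j_1}\Sigma_{\mathcal T}\,e=\sum_pv_{\pi(j,p)}.$$
So we need $\varphi(e)=1$ and, for all $k\le D$ and all $j$,
$$\sum_p\varphi(\pi(j,p))=0.\tag{8}$$
Call $k$ the *order* of this equation.

Start with $\varphi$ equal to the indicator of $e$. Suppose that $\varphi$ satisfies all equations of order below $k$ and is supported on paths that stay below height $k$. For $j\in\{0,\dots,k-1\}^{k-1}$, let $\pi_j=\pi(j,(k,\dots,k))$. It has exactly $k$ peaks, a peak being an up-step followed by a down-step.

A path in an equation of order $k'$ has at most $k'$ peaks. If it has exactly $k'$, then all its ascents and descents are nonempty, and it determines $(j,p)$. So $\pi_j$ occurs in no equation of order below $k$. Among equations of order $k$, it occurs only in the one indexed by $j$, and only once. Choose $\varphi(\pi_j)$ to satisfy that equation.

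The remaining equations of order $k$ have some $j_i\ge k$. All their paths reach height $k$ and differ from the paths just used, so every term vanishes. The new $\varphi$ is supported on paths that stay below height $k+1$. Induction up to $k=D$ completes the proof. ∎

### B.2 Proof of Proposition 4.2

We show that the posterior of the hidden vectors $u_i$ is nearly Gaussian, and that under it $H$ has nearly zero mean.

Constants now depend only on $\eta$ and $d$. The symbol $\Lambda$ denotes a quantity $(\log K)^C$ that may change from line to line. The dimension of $\mathcal V$ is constant, all group sizes are at least $m_D\ge K/\Lambda$, and $n/K\le2K^{-\eta}$.

We use standard facts about sub-Gaussian and sub-exponential variables (Vershynin, 2018, Chapters 2 and 4). One is that $\mathbb Ee^{Y-\mathbb EY}\le e^{Cs^2}$ whenever $Y$ has sub-exponential norm at most $s\le c$.

Let $G_j$ be the matrix with rows $u_i$, $i\in L_j$, and let $G=(G_0,\dots,G_D)$. Let $X_j$ consist of the columns of $X$ in $L_j$. Define
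$$V=XU=V^\circ+\sum_jm_j^{-1/2}X_jG_j,\qquad\Delta=U^\top U-I,\qquad\chi=\sum_i\|U_i\|^4.$$
Here $V^\circ$ holds the coordinates along the vectors $s_g$ and depends only on $X$. Also put
$$\Omega=(I-B)^\top(I-B),\qquad\Sigma=\Omega^{-1},\qquad\Gamma=B\Sigma B^\top,\qquad\Gamma_j=P_j\Gamma P_j.$$
These matrices have norm at most $\Lambda$ and respect (4), and $\Sigma$ restricts to $\Sigma_{\mathcal T}$. The series for $\Sigma_{\mathcal T}$ gives
$$\Gamma_j=P_j(\Sigma-I)P_j.\tag{9}$$

Each nonzero entry of $\Delta$ is an average of at least $m_D$ independent centred sub-exponential variables. When $\|\Delta\|\le1$, we have $\chi\le C$ and $\chi\le C(1+\max_i\|u_i\|^2)/m_D$. So for standard Gaussian $G$, Bernstein's inequality and a union bound give $\mathbb P(\|\Delta\|>1)\to0$ and
$$\mathbb P\big(\|\Delta\|\le1,\ m_D(\|\Delta\|^2+\chi)>C\log K+s\big)\le Ce^{-cs}\qquad(s\ge0).\tag{10}$$
Call $G$ *typical* if $\max_i\|u_i\|\le\log K$ and $\|\Delta\|^2+\chi\le\log^2K/m_D$. This has probability $1-o(1)$.

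*Step 1: a logistic version of the core.* Let $\mathsf P$ be the following law of $(G,X)$. The matrix $G$ is standard Gaussian, without conditioning. Slices are generated as before, but with conditional means $\tanh((J\sigma)_i)$.

Fix $G$ with $\|\Delta\|\le1$. For one slice, write $v=U^\top\sigma$ and $h=Bv$, so that $J\sigma=Uh$. Then
$$v=U^\top\tanh(Uh)+\zeta,\qquad\zeta=U^\top(\sigma-\tanh(Uh)).$$
Given the earlier groups, the block $\zeta_g$ of group $g$ is centred and has bounded sub-Gaussian norm. Moreover $\|v_g\|\le2\|h_g\|+\|\zeta_g\|$, and $\|h_g\|\le\Lambda\|v_{g'}\|$ for the parent $g'$. Induction from $L_D$ downwards shows that $\|v\|$ and $\|h\|$ have sub-Gaussian norm at most $\Lambda$.

Since $|\tanh x-x|\le|x|^3/3$,
$$\|(I-B)v-\zeta\|\le\|\Delta\|\|h\|+\chi\|h\|^3.$$
The summands of $\zeta$ are martingale differences, so
$$\mathbb E\zeta\zeta^\top=I+\Delta-\sum_iU_iU_i^\top\,\mathbb E\tanh^2\langle U_i,h\rangle.$$
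Together these give $\|\mathbb Evv^\top-\Sigma\|\le\Lambda(\|\Delta\|+\chi)$, and hence
$$\|\mathbb Ehh^\top-\Gamma\|\le\Lambda(\|\Delta\|+\chi).\tag{11}$$

For $|x|\le1/2$, the divergence of a sign with mean $\tanh x$ from a sign with mean $x$ is at most $x^6$. For typical $G$, the divergence of the logistic slices from the linear ones is therefore at most
$$n\sum_i\|U_i\|^6\,\mathbb E\|h\|^6\le\Lambda n/K^2.$$
So $\mathsf P$ is within total variation $o(1)$ of the law of $(G,X)$ in Section 4.2. It suffices to prove the proposition under $\mathsf P$.

*Step 2: regular data.* Let $W_j=X_jX_j^\top/m_j$ and $\nu=\log K\sqrt{n/m_D}$. Let $\mathcal D$ be the set of $X$ such that
$$\max_j\|W_j-I\|\le\nu,\qquad\|V^\circ\|_F^2\le\Lambda_0n,$$
where $\Lambda_0$ is a sufficiently large fixed power of $\log K$. We claim that $\mathsf P(\mathcal D)\to1$.

By Step 1 and Markov's inequality, $\|V\|_F^2\le\Lambda_0n$ with probability $1-o(1)$. This gives the second condition.

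For the first, condition on $G$ and on the layers above $L_j$. The entries of $X_j$ are then independent. With probability $1-o(1)$, the mean vector of every column has squared norm at most $\Lambda n/m_j$. For a unit vector $x\in\mathbb R^n$, the entries of $X_j^\top x$ are thus independent, with bounded sub-Gaussian norm and second moment $1+O(\Lambda n/m_j)$. Bernstein's inequality and a $1/4$-net give
$$\|W_j-I\|\le C\sqrt{n/m_j}+\Lambda n/m_j\le\nu,$$
except with probability $2e^{-n}$. This proves the claim.

*Step 3: a Gaussian surrogate.* Under $\mathsf P$, the conditional probability of $X$ is
$$p(X\mid G)=2^{-nK_0}\exp\sum_t\Big(\langle v_t,h_t\rangle-\sum_i\log\cosh\langle U_i,h_t\rangle\Big).$$
Define
$$q(X\mid G)=2^{-nK_0}\exp\sum_t\Big(\langle v_t,h_t\rangle-\tfrac12\|h_t\|^2-\tfrac12\operatorname{tr}\Gamma\Delta\Big).$$
Let $\mathsf Q$ be the measure with density $\phi(G)q(X\mid G)\mathbf 1_{\mathcal D}(X)$, where $\phi$ is the standard Gaussian density.

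The matrix $\Gamma$ has no entries between $s_j$ and the range of $P_j$. So for fixed $X\in\mathcal D$, this density is proportional to $e^{-F(G)/2}$, where
$$F(G)=\|G\|_F^2+\operatorname{tr}V(\Omega-I)V^\top+\sum_j\frac n{m_j}\operatorname{tr}G_j\Gamma_jG_j^\top.\tag{12}$$
This function is quadratic in $G$. Let $\mathcal H$ be the Hessian of $F/2$.

The linear map $G\mapsto V-V^\circ$ has squared norm at most $1+\nu$. The smallest eigenvalue $\lambda_0$ of $\Omega$ lies in $[1/\Lambda,1]$. The last term of (12) is nonnegative. Therefore
$$\Lambda I\succeq\mathcal H\succeq\big(1-(1-\lambda_0)(1+\nu)\big)I\succeq I/\Lambda.\tag{13}$$
So under $\mathsf Q$, the conditional law of $G$ given $X$ is Gaussian with covariance $\mathcal H^{-1}$. The linear term of $F$ has norm at most $\Lambda\|V^\circ\|_F$, so the mean $\bar G$ satisfies $\|\bar G\|_F\le\Lambda\sqrt n$.

The second term of (12) contributes to $\mathcal H$ an operator of rank at most $Cn$ and norm at most $\Lambda$. The third contributes an operator of norm at most $\Lambda n/K$, on a space of dimension at most $CK$. Hence $\|\mathcal H-I\|_F^2\le\Lambda n$. By (13), also $\|\mathcal H^{-1/2}-I\|_F^2\le\Lambda n$.

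Write $G=\bar G+\mathcal H^{-1/2}G'$ with $G'$ standard Gaussian. Then
$$\mathbb E\|U(G)-U(G')\|_F^2\le\Lambda n/K.$$
Let $\mathcal U=\{\|\Delta\|\le K^{-\eta/4}\}$. Since $G'$ is typical with probability $1-o(1)$, Markov's inequality gives
$$\mathsf Q(\mathcal U\mid X)=1-o(1)\quad\text{uniformly over }X\in\mathcal D.\tag{14}$$

*Step 4: the surrogate is close to $\mathsf P$.* Put $Y_t=\frac12(h_t^\top\Delta h_t-\operatorname{tr}\Gamma\Delta)$. We have $\|Uh\|^2=\|h\|^2+h^\top\Delta h$ and $0\le x^2/2-\log\cosh x\le x^4/12$. Therefore
$$\sum_tY_t-\chi\sum_t\|h_t\|^4\ \le\ \log\frac qp\ \le\ \sum_tY_t.\tag{15}$$
Given $G\in\mathcal U$, the $Y_t$ are independent under $\mathsf P$. They have sub-exponential norm at most $\Lambda\|\Delta\|=o(1)$. By (11), $|\mathbb EY_t|\le\Lambda(\|\Delta\|^2+\chi)$.

For typical $G$, both outer terms in (15) have mean absolute value at most $\Lambda\sqrt{n/K}$. With Step 2, this shows that $d\mathsf Q/d\mathsf P\to1$ in $\mathsf P$-probability.

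Next, the upper bound in (15) gives
$$\mathsf Q(\mathcal U)\le\int_{\mathcal U}\phi(G)\exp\big(n\Lambda(\|\Delta\|^2+\chi)\big)\,dG\le1+o(1).$$
The last inequality follows from (10), because $n\Lambda\log K/m_D\to0$. By (14), the total mass of $\mathsf Q$ is also at most $1+o(1)$. Scheffé's lemma now yields
$$\|\mathsf P-\mathsf Q\|_1\to0.\tag{16}$$

*Step 5: the conditional mean of $H$.* Fix $X\in\mathcal D$. Let $\bar V$ be the value of $V$ at $G=\bar G$, and put $Z=\bar V\Omega$. The gradient of (12) vanishes at $\bar G$, so
$$\bar G_j+m_j^{-1/2}X_j^\top(Z-\bar V)P_j+\frac n{m_j}\bar G_j\Gamma_j=0.$$
Multiply on the left by $m_j^{-1/2}X_j$, and use $\bar VP_j=m_j^{-1/2}X_j\bar G_j$. This gives
$$ZP_j=W_j^{-1}\Big((W_j-I)\bar VP_j-\frac n{m_j}\bar V\Gamma_j\Big).\tag{17}$$

Define $a_k=\sup\{\|\bar Vx\|:x\in\mathcal N_k,\ \|x\|\le1\}$. Then $a_{-1}=a_0\le\Lambda\sqrt n$.

Let $k\ge1$ and $x\in\mathcal N_k$. The vector $\Sigma x$ lies in $\mathbb R^{\mathcal T}$ and has root coordinate zero. Hence
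$$\Sigma x=\sum_jx_j,\qquad x_j=P_j\Sigma x=\Pi_j\Sigma x\in\mathcal N_{k-1}.$$
By (9), $\Gamma_jx_j=P_j\Sigma x_j-x_j$. This vector lies in $\mathcal N_{k-2}$: for $k\ge2$ apply the previous display to $x_j$, and for $k=1$ there is no constraint. Now (17) gives
$$\bar Vx=Z\Sigma x=\sum_jW_j^{-1}\Big((W_j-I)\bar Vx_j-\frac n{m_j}\bar V\Gamma_jx_j\Big).$$
Since $n/m_j\le\nu^2$, we obtain $a_k\le\Lambda(\nu a_{k-1}+\nu^2a_{k-2})$. Induction gives $a_D\le\Lambda\nu^D\sqrt n$. By Lemma 4.1 and $\eta D\ge1$,
$$\|\bar Vf\|\le\Lambda K^{-\eta D/2}K^{(1-\eta)/2}\le\Lambda K^{-\eta/2}.\tag{18}$$

*Step 6: conclusion.* Write $f=e+f_0$, with $f_0$ in the range of $P_0$. The vector $f_0$ does not depend on $K$. It is nonzero, because $e^\top\Sigma f=0<e^\top\Sigma e$. We have
$$H=V^\circ e+m_0^{-1/2}X_0G_0f_0.$$
Under $\mathsf Q$ and given $X\in\mathcal D$, this vector is Gaussian with mean $\bar Vf$. By (13), its covariance is at least $\|f_0\|^2W_0/\Lambda\succeq I/\Lambda$.

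By Pinsker's inequality and (18), the conditional laws of $H$ and $-H$ are at total variation distance at most $\Lambda K^{-\eta/2}$, uniformly on $\mathcal D$. Integrating over $X$ and using (16) proves the proposition under $\mathsf P$. Step 1 transfers it to the network of Section 4.2. ∎
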